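\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}_{\Gamma}}

\begin{document}
\title{A short proof of Stackelberg exact controllability\\ for linear nonlocal heat equations with a decaying kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two main theorems of Djomegne and Kenne on Stackelberg controllability to trajectories for a linear heat equation with an integral term. The follower acts either in the interior or on the boundary. As in their work, the leader acts on an interior region that meets the follower's observation region, the kernel is bounded and decays rapidly at the final time, and the follower's target approaches the trajectory rapidly at that time. Both theorems follow from a single Carleman inequality with a time-independent weight, which we prove by integration by parts. The argument applies to every positive penalization parameter and needs no decay of the kernel at the initial time.
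\end{abstract}

\noindent\textbf{2020} Mathematics Subject Classification. 35K05; 49J20; 93B05; 93B07; 93C20.

\section{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$, $N\ge1$, with regular boundary and outward normal $\nu$. Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. The sets $\omega,\cO,\cO_d\subset\Omega$ and $\Gamma\subset\partial\Omega$ are open and nonempty, and $\one\in C^2(\partial\Omega)$ is a nonnegative cut-off function vanishing a.e.\ off $\Gamma$. A kernel $K\in L^\infty(Q\times\Omega)$ defines the operators
\[
(\sK y)(t,x)=\int_\Omega K(t,x,\theta)y(t,\theta)\,d\theta,\qquad
L=\partial_t-\Delta+\sK,\qquad L^*=-\partial_t-\Delta+\sK^*,
\]
where $\sK^*$ has kernel $K(t,\theta,x)$. The two systems under study are
\begin{align}
Ly&=f\chi_\omega+v\chi_{\cO}\ \text{ in }Q, & y&=0\ \text{ on }\Sigma, & y(0)&=y^0,\label{eq}\\
Lq&=g\chi_\omega\ \text{ in }Q, & q&=u\one\ \text{ on }\Sigma, & q(0)&=q^0.\label{eqb}
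\end{align}
The controls $f,g$ are called leaders, and $v,u$ followers.

Lions \cite{Lions94} brought Stackelberg's leader--follower scheme into the control of partial differential equations. Araruna, Fern\'andez-Cara and Santos \cite{AFS} combined it with exact controllability to trajectories, and boundary followers were treated in \cite{AFdS,HP}. These papers concern local equations. The nonlocal problems \eqref{eq} and \eqref{eqb} were posed by Djomegne and Kenne \cite{DK}.

Given $\mu>0$ and targets $y_d,q_d\in L^2((0,T)\times\cO_d)$, the followers' costs are
\begin{align*}
J(f;v)&=\frac12\int_0^T\!\!\int_{\cO_d}|y-y_d|^2+\frac\mu2\int_0^T\!\!\int_{\cO}|v|^2,&
\widetilde J(g;u)&=\frac12\int_0^T\!\!\int_{\cO_d}|q-q_d|^2+\frac\mu2\int_0^T\!\!\int_{\Gamma}|u|^2 .
\end{align*}
A \emph{trajectory} is a solution of \eqref{eq} with $f=v=0$ and initial value in $L^2(\Omega)$. The game has two stages.
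\begin{enumerate}
\item The follower answers each choice of the leader by minimizing its own cost.
\item Knowing this answer, the leader must bring the state onto a given trajectory at time $T$.
\end{enumerate}

Even with one control, some restriction on $K$ is needed. Analytic kernels were studied in \cite{FLZ}. Biccari and Hern\'andez-Santamar\'ia \cite{BH} considered kernels that decay at both ends of $(0,T)$, or at $T$ only. Following them, \cite{DK} assumes
\begin{equation}\label{kDK}
\sup_{(t,x)\in\overline Q}\ e^{\sigma^-/l^4(t)}\int_\Omega|K(t,x,\theta)|\,d\theta<\infty ,
\end{equation}
where $l(t)=t$ near $0$, $l(t)=T-t$ near $T$, and $\sigma^->0$ comes from a Carleman weight.

\subsection{Main results}

We write $k(t)=\|K(t,\cdot,\cdot)\|_{L^2(\Omega\times\Omega)}$ and assume only that
\begin{equation}\label{k}
\operatorname*{ess\,sup}_{0<t<T}\ e^{M/(T-t)^2}k(t)<\infty\qquad\text{for every }M>0 .
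\end{equation}
Since $K$ is bounded, \eqref{kDK} gives $k(t)^2\le Ce^{-\sigma^-/(T-t)^4}$ near $T$. Thus \eqref{kDK} implies \eqref{k}, whatever the value of $\sigma^->0$. We use the spaces $H^{r,s}(Q)=L^2(0,T;H^r(\Omega))\cap H^s(0,T;L^2(\Omega))$ and their analogues on other cylinders.

\begin{theorem}\label{T1}
Suppose that $\omega\cap\cO_d\ne\emptyset$, that \eqref{k} holds, and that $\mu>0$. There is $a>0$ such that the weight $\varpi(t)=e^{a/(T-t)^2}$ has the following property. For every $y^0\in L^2(\Omega)$, every trajectory $\bar y$ and every target $y_d$ with
\[
\int_0^T\!\!\int_{\cO_d}\varpi^2|\bar y-y_d|^2<\infty,
\]
there is $\hat f\in L^2((0,T)\times\omega)$ such that $J(\hat f;\cdot)$ has a unique minimizer $\hat v\in L^2((0,T)\times\cO)$ and the resulting solution of \eqref{eq} satisfies $y(T)=\bar y(T)$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that $\omega\cap\cO_d\ne\emptyset$, that \eqref{k} holds, and that $\mu>0$. There is $a>0$ such that the weight $\varpi(t)=e^{a/(T-t)^2}$ has the following property. For every $q^0\in L^2(\Omega)$, every trajectory $\bar q$ and every target $q_d$ with
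\[
\int_0^T\!\!\int_{\cO_d}\varpi^2|\bar q-q_d|^2<\infty,
\]
there is $\hat g\in L^2((0,T)\times\omega)$ such that $\widetilde J(\hat g;\cdot)$ has a unique minimizer $\hat u\in L^2((0,T)\times\Gamma)$ and the resulting solution of \eqref{eqb} satisfies $q(T)=\bar q(T)$. Moreover $\hat u\in H^{1/2,1/4}((0,T)\times\Gamma)$.
\end{theorem}

\begin{remark}
These statements contain Theorems 1.1 and 1.2 of \cite{DK}, which assume \eqref{kDK}, $\mu$ large and $\omega\cap\cO=\emptyset$, and whose weights grow faster than $\varpi$. Connectedness of $\Omega$ is implicit there, since the Carleman weight requires it. The terminal condition is printed there as $y(T)=\bar y(T)=0$, but what is meant and used is $y(T)-\bar y(T)=0$. We do not treat the semilinear extensions in \cite{DK}.
\end{remark}

The proof in \cite{DK} follows the pattern of \cite{AFS,HP}. It imports two global Carleman estimates with weights singular in time, those of Fursikov--Imanuvilov \cite{FI} and of Imanuvilov--Puel--Yamamoto \cite{IPY}. It then passes to a second family of weights, absorbs several terms by taking $\mu$ large, and ends with a penalization limit. The kernel is absorbed through a comparison of weights taken from \cite{BH}, which fails for large values of the Carleman parameter, as Cardona, Chorfi, Et-tahri and Maniar observed \cite[Section 2.4]{CCEM}.

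None of these steps is used here. Green's formula shows that the size $E(t)$ of the adjoint state over all of $(0,t)$ is controlled by its value at time $t$. It is therefore enough to work on a short interval $(t-h,t+h)$ near $T$. There the kernel is negligible, and a weight depending on $x$ alone gives
\[
E(t)\le e^{-4\tau}E(t+h)+e^{8\tau}\times(\text{observation}),\qquad \tau=\frac{A}{(T-t)^2},\quad h=\frac{T-t}6 .
\]
Taking a weighted supremum over $t$ yields observability. The same computation serves for both theorems.

Several ingredients are classical. The reduction to an adjoint pair is that of \cite{AFS,DK}. Identity \eqref{id} is familiar from linear-quadratic control \cite{Lions71}. Lemma \ref{carl} is the computation of \cite{FI} with the time dependence of the weight removed, and regular weights with cut-offs are standard in unique continuation \cite{Y}. The local term in $\psi$ is removed by de Teresa's multiplier \cite{dT}, and the supremum argument is a form of Miller's telescoping argument \cite{M}. Our contribution is the way these are combined, together with the elementary treatment of boundary values in Lemma \ref{carlb}.

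Section \ref{S2} proves Theorem \ref{T1}. Section \ref{S3} supplies the changes needed for Theorem \ref{T2}.

\section{Exact controllability with a distributed follower}\label{S2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and add a subscript $Q$ for those of $L^2(Q)$. Constants $C,c>0$ may depend on the sets and cut-offs, $T$, $K$ and $\mu$. They never depend on $t$, on the parameter $\tau$, or on the solution considered. This section quotes only two facts.
\begin{itemize}
\item[(F1)] For $F\in L^2(Q)$ and $z^0\in L^2(\Omega)$, the problem $Lz=F$, $z|_\Sigma=0$, $z(0)=z^0$ has a unique weak solution, and
$\max_{s\le t}\|z(s)\|^2+\int_0^t\|\nabla z\|^2\le C(\|z^0\|^2+\int_0^t\|F\|^2)$.
The map $(F,z^0)\mapsto z$ is bounded from $L^2(Q)\times H^1_0(\Omega)$ to $\cR=\{r\in H^{2,1}(Q): r|_\Sigma=0\}$. The same holds for $L^*$, backward from any final time. (See \cite{LM}; $\sK$ is a bounded perturbation.)
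\item[(F2)] For each nonempty open $\omega'\Subset\Omega$ there is $\eta\in C^2(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$, and $\nabla\eta\neq0$ on $\overline\Omega\setminus\omega'$ \cite[Lemma 1.1]{FI}.
\end{itemize}
Fix a ball $\omega'\Subset\omega\cap\cO_d$, and $\xi\in C_c^\infty(\omega\cap\cO_d)$ with $0\le\xi\le1$ and $\xi=1$ on $\omega'$.

Put $z=y-\bar y$, $z^0=y^0-\bar y(0)$ and $z_d=y_d-\bar y$. Then $z$ solves \eqref{eq} with initial value $z^0$, and the goal is $z(T)=0$. Let $U=L^2((0,T)\times\cO)$, and let $B:\cR\to U$ be the restriction map. For $r\in\cR$ and $t\le T$, Green's formula reads
\begin{equation}\label{green}
(z(t),r(t))+\int_0^t(z,L^*r)=(z^0,r(0))+\int_0^t\!\!\int_\omega fr+\int_0^t\!\!\int_{\cO}v\,Br .
\end{equation}

\subsection{The optimal control and the adjoint system}\label{S21}

Let $S:U\to L^2(Q)$ send $v$ to the state $z$ obtained with $f=0$ and $z^0=0$. By \eqref{green}, $S^*F=Bp$, where $p\in\cR$ solves $L^*p=F$, $p(T)=0$. The cost $J(f;\cdot)$ is quadratic, and its Hessian $\mu+S^*\chi_{\cO_d}S$ is at least $\mu$. So it has a unique minimizer $\hat v$, characterized by
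\begin{equation}\label{euler}
\mu\hat v+S^*\chi_{\cO_d}(z-z_d)=0 .
\end{equation}

Given $\rho^T\in H^1_0(\Omega)$, let $\rho_0\in\cR$ solve $L^*\rho_0=0$, $\rho_0(T)=\rho^T$. Put $w=-(\mu+S^*\chi_{\cO_d}S)^{-1}B\rho_0$ and $\psi=Sw$, and let $\rho\in\cR$ solve $L^*\rho=\chi_{\cO_d}\psi$, $\rho(T)=\rho^T$. Then $B\rho=B\rho_0+S^*\chi_{\cO_d}Sw=-\mu w$. We have thus built an \emph{adjoint pair} $(\rho,\psi)$, linear in $\rho^T$, with
\begin{equation}\label{adj}
L^*\rho=\chi_{\cO_d}\psi,\qquad \rho(T)=\rho^T,\qquad \psi=Sw,\qquad B\rho=-\mu w .
\end{equation}
In the present case $\psi\in\cR$, $L\psi=-\mu^{-1}\chi_{\cO}\rho$ and $\psi(0)=0$.

By \eqref{euler}, $(\hat v,B\rho)_U=-\mu(\hat v,w)_U=(\chi_{\cO_d}(z-z_d),\psi)_Q$. Hence, when the follower plays $\hat v$, formula \eqref{green} with $r=\rho$ becomes
\begin{equation}\label{dual}
(z(T),\rho^T)=(z^0,\rho(0))+\int_0^T\!\!\int_\omega f\rho-\int_0^T\!\!\int_{\cO_d}z_d\psi .
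\end{equation}

We measure an adjoint pair and its observation by
\[
E(t)=\Big(\max_{s\le t}\|\rho(s)\|^2+\int_0^t\big(\|\psi\|^2+\|\xi\nabla\psi\|^2\big)\Big)^{1/2},
\qquad D=\|\rho\|_{L^2((0,T)\times\omega)} .
\]
The function $E$ is nondecreasing and bounded on $[0,T]$.

\begin{lemma}\label{past}
For almost every $t\in(0,T)$, \ $E(t)\le C(\|\rho(t)\|+\|\psi(t)\|)$.
\end{lemma}

\begin{proof}
Formula \eqref{green} for the state $\psi=Sw$ and $r=\rho$ gives
\begin{equation}\label{id}
\int_0^t\!\!\int_{\cO_d}\psi^2+\mu\int_0^t\!\!\int_{\cO}w^2=-(\psi(t),\rho(t))\le\|\psi(t)\|\,\|\rho(t)\| .
\end{equation}
The left side controls the sources of both equations on $(0,t)$. Apply (F1) to $\psi$ forward from time $0$, and to $\rho$ backward from time $t$.
\end{proof}

\subsection{A Carleman inequality}

\begin{lemma}\label{carl}
There is $\alpha\in C^2(\overline\Omega)$, with $0<\alpha\le1$ in $\Omega$ and $\alpha=0$, $\partial_\nu\alpha<0$ on $\partial\Omega$, for which the following holds. Write $\|r\|_\tau=\|e^{\tau\alpha}r\|_{L^2(\R\times\Omega)}$ and $\|r\|_\partial=\|r\|_{L^2(\R\times\partial\Omega)}$. For all large $\tau$, both signs, and all $r\in H^{2,1}(\R\times\Omega)$ vanishing on $\R\times\partial\Omega$,
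\begin{equation}\label{car}
\|r\|_\tau+\tau^{-1}\|\partial_\nu r\|_\partial\le C\big(\tau^{-3/2}\|(\Delta\pm\partial_t)r\|_\tau+\|\xi r\|_\tau\big).
\end{equation}
\end{lemma}

\begin{proof}
With $\eta$ from (F2) and $\lambda>0$, let $\alpha=(e^{\lambda\eta}-1)/(e^{\lambda\max\eta}-1)$. Then $\nabla\alpha=G\nabla\eta$ and $\nabla^2\alpha=G(\nabla^2\eta+\lambda\nabla\eta\otimes\nabla\eta)$, where $G$ is a positive multiple of $e^{\lambda\eta}$. Choose a constant $m_0$ with $2\nabla^2\eta+(m_0-\Delta\eta)\mathrm{Id}\ge \mathrm{Id}$, and set
\[
m=G(m_0-\Delta\eta),\qquad b=\Delta\alpha+m=G(m_0+\lambda|\nabla\eta|^2)\in C^1(\overline\Omega).
\]
With $C$ independent of $\lambda$, we have
\begin{equation}\label{pos}
2\nabla^2\alpha+m\,\mathrm{Id}\ge G\,\mathrm{Id},\qquad
2\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-m|\nabla\alpha|^2\ge G^3(2\lambda|\nabla\eta|^4-C).
\end{equation}
Fix $\lambda$ so that the last expression is positive on $\overline\Omega\setminus\omega'$.

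For $W=e^{\tau\alpha}r$, put
\[
P_1=\Delta W+\tau^2|\nabla\alpha|^2W,\qquad P_2=\pm W_t-2\tau\nabla\alpha\cdot\nabla W-\tau bW,
\]
so that $P_1+P_2=e^{\tau\alpha}(\Delta\pm\partial_t)r-\tau mW$. We integrate $P_1P_2$ by parts over $\R\times\Omega$. The terms with $W_t$ integrate to zero, because $\alpha$ does not depend on time. Since $\nabla W=(\partial_\nu r)\nu$ on the boundary, the other terms give
\begin{align*}
\iint\Delta W\,P_2&=\tau\iint\big(2\nabla^2\alpha(\nabla W,\nabla W)+m|\nabla W|^2+W\nabla b\cdot\nabla W\big)
-\tau\iint_{\R\times\partial\Omega}\partial_\nu\alpha\,|\partial_\nu r|^2,\\
\iint\tau^2|\nabla\alpha|^2W\,P_2&=\tau^3\iint\big(2\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-m|\nabla\alpha|^2\big)W^2 .
\end{align*}
Add these, and use \eqref{pos} and $2P_1P_2\le(P_1+P_2)^2$:
\[
\iint\big(\tau|\nabla W|^2+\tau^3W^2\big)+\tau\|\partial_\nu r\|_\partial^2
\le C\|(\Delta\pm\partial_t)r\|_\tau^2+C\tau^3\|\xi r\|_\tau^2+C\iint\big(\tau^2W^2+\tau|W||\nabla W|\big).
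\]
For large $\tau$ the left side absorbs the last integral, and \eqref{car} follows.
\end{proof}

Let $\beta=\beta(t)$ be Lipschitz with compact support in $(0,T)$, and let $X=\tau\|\beta\rho\|_\tau+\|\beta\psi\|_\tau$. Applying \eqref{car} to $\tau\beta\rho$ and to $\beta\psi$, we get for large $\tau$
\begin{equation}\label{pair}
X\le C_0\Big(\tau^{-1/2}\|(\Delta+\partial_t)(\beta\rho)\|_\tau+\tau^{-3/2}\|(\Delta-\partial_t)(\beta\psi)\|_\tau
+\tau\|\beta\xi\rho\|_\tau+\|\beta\xi\psi\|_\tau\Big).
\end{equation}
Neither $C_0\ge1$ nor the threshold for $\tau$ depends on $\beta$.

\subsection{Observability and construction of the leader}\label{S23}

Set $A=(144\,C_0)^2$ and $\tau(t)=A/(T-t)^2$.

\begin{proposition}\label{step}
Under the assumptions of Theorem \ref{T1}, there is $t_0\in(0,T)$ such that, for every adjoint pair and every $t\in[t_0,T)$,
\begin{equation}\label{onestep}
E(t)\le e^{-4\tau}E(t+h)+e^{8\tau}D,\qquad\text{where }\ \tau=\tau(t),\quad h=\frac{T-t}6 .
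\end{equation}
\end{proposition}

\begin{proof}
Write $I=(t-h,t+h)$, $E_+=E(t+h)$ and $\gamma=6\tau/h$. The choice of $A$ makes $\gamma=\tau^{3/2}/(4C_0)$. By taking $t_0$ close to $T$, we ensure that $I\Subset(0,T)$, that $\gamma\ge1$, and that $\tau$ is as large as needed below. Define
\[
\beta(s)=e^{\gamma(h-|s-t|)}-1\quad\text{for }s\in I,\qquad\beta(s)=0\quad\text{otherwise}.
\]
Almost everywhere on $I$,
\begin{equation}\label{beta}
0\le\beta\le e^{6\tau}-1,\qquad|\beta'|=\gamma(\beta+1),\qquad e^{12\tau}k\le C .
\end{equation}
The last bound is \eqref{k} with $M=17A$: for $s\in I$ we have $T-s\le\frac76(T-t)$, so $12\tau\le17A/(T-s)^2$.

\smallskip\noindent\textbf{Step 1. Absorption.} The equations give
\[
(\Delta+\partial_t)(\beta\rho)=\beta'\rho-\beta\chi_{\cO_d}\psi+\beta\sK^*\rho,\qquad
(\Delta-\partial_t)(\beta\psi)=-\beta'\psi+\mu^{-1}\beta\chi_{\cO}\rho+\beta\sK\psi .
\]
At time $s$, the operators $\sK$ and $\sK^*$ have norm at most $k(s)$ on $L^2(\Omega)$. By \eqref{beta} and $e^{\tau\alpha}\le e^\tau$,
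\begin{align*}
\|(\Delta+\partial_t)(\beta\rho)\|_\tau&\le\gamma\|\beta\rho\|_\tau+\|\beta\psi\|_\tau+C\gamma e^\tau E_+,\\
\|(\Delta-\partial_t)(\beta\psi)\|_\tau&\le\gamma\|\beta\psi\|_\tau+\mu^{-1}\|\beta\rho\|_\tau+C\gamma e^\tau E_+ .
\end{align*}
In \eqref{pair}, the first two terms of these two bounds contribute at most $(\frac14+C\tau^{-1/2})X\le\frac12X$ in total. Therefore
\begin{equation}\label{X}
X\le Ce^\tau\big(\tau E_++\tau e^{6\tau}D+\|\beta\xi\psi\|_Q\big).
\end{equation}

\smallskip\noindent\textbf{Step 2. The local term.} On the support of $\xi$ we have $\psi=L^*\rho$. Hence $\|\beta\xi\psi\|_Q^2=(\rho,L(\beta^2\xi^2\psi))_Q$, where
\[
L(\beta^2\xi^2\psi)=-\mu^{-1}\beta^2\xi^2\chi_{\cO}\rho
+\big[2\beta\beta'\xi^2\psi-4\beta^2\xi\nabla\xi\cdot\nabla\psi-\beta^2\Delta(\xi^2)\psi\big]
+\beta^2\big[\sK(\xi^2\psi)-\xi^2\sK\psi\big].
\]
The first term has a nonpositive product with $\rho$. The second is supported in $\overline I\times\omega$ and has norm at most $C\gamma e^{12\tau}E_+$. The third is supported in $\overline I\times\overline\Omega$ and has norm at most $CE_+$, by \eqref{beta}. Thus $\|\beta\xi\psi\|_Q^2\le C\gamma e^{12\tau}DE_++CE_+^2$, and \eqref{X} yields
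\[
X\le C\tau e^\tau\big(E_++\gamma e^{12\tau}D\big).
\]

\smallskip\noindent\textbf{Step 3. The lower bound.} For almost every $s\in(t,t+1/\gamma)\subset I$, we have $\beta(s)\ge e^{6\tau-1}-1\ge\frac14e^{6\tau}$. For these $s$, Lemma \ref{past} gives $E(t)\le E(s)\le C(\|\rho(s)\|+\|\psi(s)\|)$. Since $e^{\tau\alpha}\ge1$, it follows that $X\ge c\gamma^{-1/2}e^{6\tau}E(t)$. Comparing with Step 2 and using $\gamma\le\tau^{3/2}$, we obtain
\[
E(t)\le C\tau^4\big(e^{-5\tau}E_++e^{7\tau}D\big).
\]
This implies \eqref{onestep} once $C\tau^4\le e^\tau$.
\end{proof}

\begin{proposition}\label{obs}
Let $\varpi(t)=e^{9\tau(t)}$. Under the assumptions of Theorem \ref{T1}, every adjoint pair satisfies
\begin{equation}\label{observ}
\|\rho(0)\|+\|\varpi^{-1}\psi\|_Q\le CD .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\tau(t_0)\ge2$. The function $\Phi(t)=e^{-8\tau(t)}E(t)$ is bounded. Since $\tau(t+h)=\frac{36}{25}\tau(t)$ and $8\cdot\frac{36}{25}-12=-\frac{12}{25}$, inequality \eqref{onestep} gives
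\[
\Phi(t)\le e^{-12\tau(t)/25}\,\Phi(t+h)+D\le\tfrac12\sup_{[t_0,T)}\Phi+D\qquad(t_0\le t<T).
\]
Hence $\Phi\le2D$ on $[t_0,T)$. As $E$ is nondecreasing, $E(t)\le Ce^{8\tau(t)}D$ on all of $[0,T)$. This bounds $\|\rho(0)\|$. By Fubini's theorem, it also gives
\[
\int_0^Te^{-18\tau}\|\psi\|^2=\int_0^T18\tau'(t)e^{-18\tau(t)}\Big(\int_0^t\|\psi\|^2\Big)dt
\le CD^2\int_0^T\tau'e^{-2\tau}\le CD^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $a=9A$. As $\rho^T$ ranges over $H_0^1(\Omega)$, consider the linear form
\[
\rho|_{(0,T)\times\omega}\longmapsto\int_0^T\!\!\int_{\cO_d}z_d\psi-(z^0,\rho(0)).
\]
By \eqref{observ} it is well defined on a subspace of $L^2((0,T)\times\omega)$, with norm at most $C(\|z^0\|+\|\varpi\chi_{\cO_d}z_d\|_Q)$. By the Hahn--Banach and Riesz theorems, it equals $\int_0^T\!\int_\omega\hat f\rho$ for some $\hat f\in L^2((0,T)\times\omega)$. For this leader, \eqref{dual} says that $(z(T),\rho^T)=0$ for every $\rho^T\in H^1_0(\Omega)$. Hence $z(T)=0$.
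\end{proof}

\section{Exact controllability with a boundary follower}\label{S3}

Here we also need the standard theory of the nonhomogeneous Dirichlet problem \cite[Chapter 4, in particular Theorem 2.1 and Section 15.5]{LM}.
\begin{itemize}
\item[(F3)] The map $r\mapsto\partial_\nu r$ is bounded from $H^{2,1}(Q)$ to $H^{1/2,1/4}(\Sigma)$. For square integrable data, \eqref{eqb} has a unique solution by transposition, which lies in $L^2(Q)\cap C([0,T];H^{-1}(\Omega))$. If the boundary datum is in $H^{1/2,1/4}(\Sigma)$, the solution lies in $L^2(0,T;H^1(\Omega))$ and has that datum as its trace.
\end{itemize}
We first extend Lemma \ref{carl} to functions with nonzero boundary values. The idea is to subtract a lifting that is damped strongly enough to offset the weight.

\begin{lemma}\label{carlb}
Let $r\in L^2(\R;H^1(\Omega))$ have compact support in time, with $F=(\partial_t-\Delta)r\in L^2(\R\times\Omega)$. For all $\tau$ above a threshold independent of $r$,
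\[
\|r\|_\tau\le C\big(\tau^{-3/2}\|F\|_\tau+\|\xi r\|_\tau+\|r\|_\partial\big).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\frac12\tau^2(1+9\max|\nabla\alpha|^2)$. Solve $(\partial_t-\Delta+\kappa)\tilde r=F+\kappa r$ with zero boundary values, starting from zero before the support of $r$. The solution decays exponentially after that support, so $\tilde r\in H^{2,1}(\R\times\Omega)$. The difference $\ell=r-\tilde r$ satisfies $(\partial_t-\Delta+\kappa)\ell=0$ and equals $r$ on the boundary.

The function $\zeta=e^{2\tau\alpha}-e^{-3\tau\alpha}$ is nonnegative and vanishes on $\partial\Omega$. Test the equation for $\ell$ with $2\zeta\ell$ over $\R\times\Omega$. The time derivative contributes zero, as one sees by mollifying in time, and we get
\[
2\iint\zeta|\nabla\ell|^2+\iint(2\kappa\zeta-\Delta\zeta)\ell^2=-\iint_{\R\times\partial\Omega}\partial_\nu\zeta\;r^2\le C\tau\|r\|_\partial^2 .
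\]
Direct differentiation gives $\Delta\zeta\le\tau^2|\nabla\alpha|^2(9\zeta-5e^{2\tau\alpha})+C\tau e^{2\tau\alpha}$. So, for large $\tau$,
\[
2\kappa\zeta-\Delta\zeta\ge\tau^2e^{2\tau\alpha}\big(1-e^{-5\tau\alpha}+5|\nabla\alpha|^2-C/\tau\big)\ge c\tau^2e^{2\tau\alpha},
\]
because $1-e^{-5\alpha}+5|\nabla\alpha|^2$ is positive on $\overline\Omega$. Hence $\tau^{1/2}\|\ell\|_\tau\le C\|r\|_\partial$.

Finally, $(\partial_t-\Delta)\tilde r=F+\kappa\ell$, so \eqref{car} applied to $\tilde r$ gives
\[
\|r\|_\tau\le\|\tilde r\|_\tau+\|\ell\|_\tau\le C\big(\tau^{-3/2}\|F\|_\tau+\|\xi r\|_\tau+\tau^{1/2}\|\ell\|_\tau\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $z=q-\bar q$, $z^0=q^0-\bar q(0)$, $z_d=q_d-\bar q$, and now let
\[
U=L^2((0,T)\times\Gamma),\qquad Br=-\one\,\partial_\nu r .
\]

\noindent\textbf{Step 1. Duality.} A solution by transposition is by definition one that satisfies \eqref{green}, with $g,u,\Gamma$ in place of $f,v,\cO$ and with $(z(t),r(t))$ read as the pairing of $H^{-1}$ and $H^1_0$. Since $B:\cR\to U$ is bounded, Section \ref{S21} again yields \eqref{euler}--\eqref{dual}. By \eqref{euler}, the unique minimizer is $\hat u=\mu^{-1}\one\partial_\nu p$ for some $p\in\cR$. So $\hat u\in H^{1/2,1/4}((0,T)\times\Gamma)$ by (F3). The second component of an adjoint pair now solves
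\[
L\psi=0\ \text{ in }Q,\qquad\psi=\mu^{-1}\one^2\,\partial_\nu\rho\ \text{ on }\Sigma,\qquad\psi(0)=0,
\]
and belongs to $L^2(0,T;H^1(\Omega))$ by (F3).

\smallskip\noindent\textbf{Step 2. Lemma \ref{past} still holds.} Identity \eqref{id} holds for almost every $t$, with $\Gamma$ in place of $\cO$, and $\rho$ is estimated as before. To estimate $\psi$, take $r\in\cR$ with $L^*r=\chi_{(0,t)}\psi$ and $r(T)=0$. This $r$ vanishes on $[t,T]$, so \eqref{green} and the boundedness of $B$ give
\[
\int_0^t\|\psi\|^2\le C\int_0^t\!\!\int_\Gamma w^2 .
\]
Testing $L\psi=0$ with $\xi^2\psi$ gives $\int_0^t\|\xi\nabla\psi\|^2\le C\int_0^t\|\psi\|^2$, which bounds the remaining part of $E(t)$.

\smallskip\noindent\textbf{Step 3. Inequality \eqref{pair} still holds.} Apply Lemma \ref{carlb} to $\beta\psi$. The only new term is $\|\beta\psi\|_\partial\le C\|\beta\partial_\nu\rho\|_\partial$. It is bounded by \eqref{car} applied to $\tau\beta\rho$, which reads
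\[
\tau\|\beta\rho\|_\tau+\|\beta\partial_\nu\rho\|_\partial\le C\big(\tau^{-1/2}\|(\Delta+\partial_t)(\beta\rho)\|_\tau+\tau\|\beta\xi\rho\|_\tau\big).
\]
This proves \eqref{pair} with a new constant $C_0$.

\smallskip
Section \ref{S23} uses only \eqref{k}, \eqref{dual}, Lemma \ref{past}, \eqref{pair}, and the equations for $\rho$ and $\psi$ inside $Q$. It therefore applies word for word once the terms containing $\chi_{\cO}$ are deleted, and provides a leader $\hat g$ with $z(T)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFdS} F. D. Araruna, E. Fern\'andez-Cara and L. C. da Silva, Hierarchical exact controllability of semilinear parabolic equations with distributed and boundary controls, \emph{Commun. Contemp. Math.} 22 (2020), 1950034.

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.

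\bibitem{BH} U. Biccari and V. Hern\'andez-Santamar\'ia, Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.

\bibitem{CCEM} D. Cardona, S. E. Chorfi, F. Et-tahri and L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.

\bibitem{DK} L. Djomegne and C. Kenne, Stackelberg exact controllability of a class of nonlocal parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), no.~57. Our numbering and comments refer to the February 2023 version, arXiv:2302.02238.

\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u and E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, \emph{SIAM J. Control Optim.} 54 (2016), 2009--2019.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

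\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Some remarks on the robust Stackelberg controllability for the heat equation with controls on the boundary, arXiv:1902.02984.

\bibitem{IPY} O. Yu. Imanuvilov, J.-P. Puel and M. Yamamoto, Carleman estimates for parabolic equations with nonhomogeneous boundary conditions, \emph{Chin. Ann. Math. Ser. B} 30 (2009), 333--378.

\bibitem{Lions71} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{Lions94} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994), 477--487.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vols. I and II, Springer, 1972.

\bibitem{M} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

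\bibitem{dT} L. de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000), 39--72.

\bibitem{Y} M. Yamamoto, Carleman estimates for parabolic equations and applications, \emph{Inverse Problems} 25 (2009), 123013.

\end{thebibliography}
\end{document}
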